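# Conditions for the Existence and Uniqueness of Optimal Solutions to a Survivor Search Problem

Claude

*Autonomous unpublished manuscript*

A target is hidden in a Borel set $X\subset\mathbb R^n$ and has a finite random lifetime whose distribution function $\alpha(x,\cdot)$ depends on its position $x$. Search effort becomes available at a locally integrable rate. A plan $\psi(x,t)$ spreads this effort over $X$, and it is optimal if it maximizes the chance of a live recovery. Stone (1976) gave a multiplier rule for bounded optimal plans. His theorem does not say whether an optimal plan exists.

We assume that $\alpha(x,\cdot)$ is absolutely continuous and that the detection function $b(x,\cdot)$ has a bounded nonnegative derivative. We prove Stone's rule for all plans, without compactness of $X$ or finite mean lifetimes. Our main result is that an optimal plan exists, and is unique wherever effort is of use, if the following hold for each $x$:

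(A) while survival is possible, the lifetime density is the product of a positive locally absolutely continuous function and a positive nonincreasing function;

(B) $b(x,\cdot)$ is concave, with $b''<0$ almost everywhere on the set where $b'>0$.

Each condition has a converse. A detection function independent of $x$ admits an optimal plan in every problem satisfying (A) if and only if it satisfies (B). With exponential detection, a positive lifetime density whose logarithm has locally bounded variation admits an optimal plan for every prior, effort rate and location-dependent time scale if and only if it satisfies (A).

## 1. Introduction

Suppose that a hiker is missing in mountainous country. The time for which the hiker can survive varies continuously with altitude and exposure, so each place has its own degree of urgency. It may then pay to search each place at one particular moment, by sweeping a very thin band of very intense effort across the region. If a thinner band is always better, no allocation of search rates is optimal. We ask when this degeneracy can be excluded.

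The basic result on survivor search is Theorem 3.2 of Stone [11]. It says that an optimal plan puts its effort, at each time, where the marginal return is greatest, and that this condition is sufficient when the detection function is concave. The theorem assumes a bounded plan and uniform bounds on the mean lifetime and on the slope of the detection function. Necessity is proved for a compact search space and a positive bounded effort rate. Sufficiency is proved against bounded competitors, or against a somewhat larger class when lifetimes are bounded.

Stone [12] and Stromquist and Stone [14] extended such conditions to moving targets and to general functionals, and Discenza and Stone [5] extended them to survivors with several states. These conditions test a given plan. When the lifetime does not depend on location, the problem reduces to uniformly optimal search. In that case existence is treated by Arkin [1] and in [10], and differentiability of the optimal allocation by Richardson [8]. For the related problem of irreversible investment by finitely many firms, Chiarolla, Ferrari and Riedel [3] prove the existence of measure-valued optima. With finitely many sites, a rate constraint forces such measures to have densities. With a continuum of sites it does not. We know of no earlier general existence theorem for the survivor problem in this setting.

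Section 2 formulates the problem and the conditions (A) and (B). Section 3 contains the main result, Theorem 3.4. Its first two parts remove the side conditions from Stone's theorem. Its third part, which is the principal contribution, shows that under (A) and (B) the multiplier rule has a solution, unique wherever effort is of use. No continuity or uniformity in $x$ is needed. The method also applies to a stationary survivor with finitely many Markov states, when detection is exponential and the sweep widths and death rates are positive. Section 4 proves the two converses stated above. It also gives a classical detection law whose optimal plan lies outside both classes of plans used in [11].

## 2. Statement of problem

Let $X$ be a Borel subset of $\mathbb R^n$. Lebesgue measure is written $|\cdot|$, and a prime denotes a derivative in the last variable. The following data are Borel functions, and their stated properties are assumed throughout.

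(i) $p$ is a probability density on $X$ for the position of the target.

(ii) $\alpha(x,t)$ is the probability that a target at $x$ has died by time $t$. The function $\alpha(x,\cdot)$ is absolutely continuous on $[0,\infty)$ and tends to 1. We allow $\alpha(x,0)>0$.

(iii) $b(x,z)\in[0,1]$ is the probability that a target at $x$ is detected by an exposure $z\ge0$. We have $b(x,0)=0$, and $b(x,\cdot)$ is differentiable with $0\le b'(x,z)\le\kappa(x)<\infty$.

(iv) $w(x,t)>0$ is the exposure produced by a unit of effort density at $(x,t)$. The function $w(x,\cdot)$ has a locally Lipschitz derivative on $[0,\infty)$.

(v) $m(t)\ge0$ is the rate at which effort is available. It is integrable on bounded intervals.

Stone's problem is the case $w=1$, with $m$ written $m_2$. The factor $w$ allows for changing visibility. It also covers a survivor carried by a known smooth current, as in the conditionally deterministic motion of [13]. There $x$ is the initial position and $1/w$ is the Jacobian of the flow.

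Let $\Psi(m)$ be the class of *plans*, that is, of Borel functions $\psi:X\times[0,\infty)\to[0,\infty)$ with $\int_X\psi(x,t)\,dx\le m(t)$ for a.e. $t$. Put
$$\varphi_\psi(x,t)=\int_0^t w(x,s)\psi(x,s)\,ds,\qquad Q(dx,dt)=p(x)\alpha'(x,t)\,dx\,dt .$$
The probability of a live recovery is
$$\mathbf P[\psi]=\int b(x,\varphi_\psi(x,t))\,dQ, \tag{2.1}$$
and a plan is *optimal* if it maximizes $\mathbf P$ over all of $\Psi(m)$. The marginal return on effort at $(x,s)$ is
$$D(\psi,x,s)=p(x)w(x,s)\int_s^\infty\alpha'(x,t)\,b'(x,\varphi_\psi(x,t))\,dt. \tag{2.2}$$
It is finite and continuous in $s$.

We now state precisely the two conditions, for a single lifetime function $\alpha$ and a single detection function $b$.

**(A)** On the interval $J=\{t>0:\alpha(t)<1\}$, the function $\alpha$ has a positive density $f$ such that $\log f$ is locally of bounded variation and the singular part of the measure $d\log f$ is nonpositive.

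**(B)** The function $b$ is concave, and $b''(z)<0$ for a.e. $z$ such that $b'(z)>0$.

Singular parts are taken with respect to Lebesgue measure and include atoms. By the Lebesgue decomposition, (A) is equivalent to the product form given at the beginning of the paper. It holds for the exponential, Weibull, gamma, lognormal and Gompertz laws, and for every law with a nonincreasing density on $(0,\infty)$.

To describe infinitely thin bands of effort, we enlarge $\Psi(m)$. A *generalized plan* $\nu$ is a family of locally finite measures $\nu_x$ on $[0,\infty)$, Borel in $x$, such that
$$\int_X\nu_x(S)\,dx\le\int_S m(s)\,ds\quad\text{for Borel } S\subset[0,\infty). \tag{2.3}$$
We also write $\nu$ for the measure $\nu_x(ds)\,dx$. Set $\varphi_\nu(x,t)=\int_{[0,t]}w(x,s)\,\nu_x(ds)$, and define $\mathbf P[\nu]$ and $D(\nu,x,s)$ by (2.1) and (2.2). For two generalized plans, Tonelli's theorem gives
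$$\int b'(x,\varphi_\nu)\,\varphi_\mu\,dQ=\int D(\nu,x,s)\,d\mu. \tag{2.4}$$

Up to null sets, plans are exactly the generalized plans for which almost every $\nu_x$ is absolutely continuous. A jointly Borel density is $\limsup_k k\,\nu_x((t,t+1/k])$, replaced by 0 where it is infinite. The constraint (2.3) does not by itself give absolute continuity. For example, with $X=[0,1]$ and $m=1$ it allows $\nu_x$ to be a unit mass at time $x$.

## 3. Existence and characterization of optimal survivor search plans

The proof uses two classical theorems and a lemma, for which we need some terminology. Call $t$ a *steep point* of a function $g$ if, for some real $c$,
$$\frac{g(s)-c}{s-t}\to+\infty\quad\text{as } s\to t,\ s\ne t .$$
Call $t$ a *sharp point* of a function $\Lambda:(0,\infty)\to(-\infty,\infty]$ if $\Lambda(t)<\infty$ and, for some real $c$,
$$\frac{\Lambda(s)-\Lambda(t)-c(s-t)}{(s-t)^2}\to+\infty\quad\text{as } s\to t,\ s\neq t .$$
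Both limits are two-sided. Integration shows that a steep point of a locally integrable function is a sharp point of its indefinite integral.

**Theorem 3.1** (Komlós [6]). *A bounded sequence in $L^1$ of a finite measure has a subsequence such that the Cesàro means of every further subsequence converge a.e. to one and the same integrable function.*

**Theorem 3.2** (de la Vallée Poussin; see [9, Chapter IV, §9]). *Let $g$ be right continuous and locally of bounded variation on an open interval. Let $\sigma$ be the positive part of the singular part of $dg$. Then $\sigma$-almost every $t$ is a steep point of $g$, with $c=\frac12(g(t-)+g(t))$.*

At an upward jump this conclusion is immediate. At a point of continuity it is the usual assertion that $g'(t)=+\infty$.

The lemma is a variant of the known fact that a second Peano derivative can equal $+\infty$ only on a null set; see Laczkovich [7]. We include a proof because our function may take infinite values and need not have a first derivative.

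**Lemma 3.3.** *The sharp points of any function $\Lambda:(0,\infty)\to(-\infty,\infty]$ form a Lebesgue null set.*

**Proof.** Choose a constant $c(t)$ for each sharp point $t$. Let $S(L,k)$ consist of the sharp points $t$ such that $|c(t)|\le k$ and
$$\Lambda(s)\ge\Lambda(t)+c(t)(s-t)+L(s-t)^2\quad\text{for } s>0,\ |s-t|\le1/k .$$
For each $L\ge0$ these sets increase with $k$ to the set of all sharp points. If $s,t\in S(L,k)$ and $0<s-t\le1/k$, adding the two inequalities gives
$$c(s)-c(t)\ge2L(s-t).$$

It suffices to show that $E=S(0,k)\cap I$ is null when $I$ is an interval of length $1/k$. On $E$ the function $c$ is nondecreasing, with values in $[-k,k]$. Given $L>0$ and $j$, cut $I$ into finitely many intervals of length at most $1/j$. The part of $E\cap S(L,j)$ in each of them has diameter at most $1/(2L)$ times the oscillation of $c$ on that part. These oscillations sum to at most $2k$, so $E\cap S(L,j)$ has outer measure at most $k/L$. Outer measure is continuous along increasing sequences. We may therefore let $j\to\infty$ and then $L\to\infty$. ∎

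We come to the main result.

**Theorem 3.4.** *Assume* (i)–(v).

(a) *If $\psi^*$ is optimal, there is a Borel function $\lambda:[0,\infty)\to[0,\infty]$ such that, for a.e. $(x,s)$,*
$$\begin{aligned}D(\psi^*,x,s)&=\lambda(s)\quad\text{if }\psi^*(x,s)>0,\\ D(\psi^*,x,s)&\le\lambda(s)\quad\text{if }\psi^*(x,s)=0,\end{aligned} \tag{3.1}$$
*and*
$$\int_X\psi^*(x,s)\,dx=m(s)\quad\text{for a.e. } s\text{ with }\lambda(s)>0. \tag{3.2}$$

(b) *Let every $b(x,\cdot)$ be concave. If $\psi^*\in\Psi(m)$ satisfies* (3.1) *and* (3.2) *for some such $\lambda$, then $\psi^*$ is optimal. It also maximizes $\mathbf P$ among all generalized plans.*

(c) *Let every $\alpha(x,\cdot)$ satisfy* (A) *and every $b(x,\cdot)$ satisfy* (B)*. Then an optimal plan $\psi^*\in\Psi(m)$ exists. Every optimal plan agrees with $\psi^*$ a.e. on the set where $D(\psi^*,x,s)>0$.*

Conditions (3.1) and (3.2) force $\lambda(s)<\infty$ for a.e. $s$ with $m(s)>0$. Thus (a) and (b) contain Theorem 3.2 of [11].

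The idea of (c) is as follows. An optimal generalized plan can apply singular effort only at sharp points of the multiplier. These points form a single null set of times, the same for all locations, and (2.3) makes no effort available on such a set.

**Proof.** For a generalized plan $\nu$, write $D(x,s)=D(\nu,x,s)$ and
$$\Lambda(s)=\operatorname*{ess\,sup}_{x\in X}D(x,s).$$
Let $\rho(ds)=m(s)\,ds-\nu(X\times ds)$ be the unused effort. For a rational $\theta$ and a compact interval $I$ with rational endpoints, let
$$E(I,\theta)=\{x: D(x,s)>\theta\text{ for all } s\in I\}.$$
This set is Borel because $D$ is continuous in $s$.

**Claim 1.** *There is a Borel set $X_0$ with $|X\setminus X_0|=0$ such that $\Lambda(s)=\sup_{x\in X_0}D(x,s)$ for every $s$. If $\Lambda(s)>\theta$, then $|E(I,\theta)|>0$ for some $I$ containing $s$.*

Obtain $X_0$ by deleting from $X$ those of the countably many sets $E(I,\theta)$ that are null. Suppose that $x\in X_0$ and $D(x,s)>\theta$. By continuity, $x\in E(I,\theta)$ for some $I$ containing $s$. This set is not null, so $\Lambda(s)\ge\theta$. Both assertions follow. In particular $\Lambda$ is lower semicontinuous, and hence Borel.

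**Claim 2.** *Suppose that $\nu$ maximizes $\mathbf P$ among generalized plans, or that $\nu$ is an optimal plan. Then $D=\Lambda$ $\nu$-a.e., and $\rho\{\Lambda>0\}=0$.*

Adjoin to $X$ a point $\partial$ with $D(\partial,\cdot)=0$, and extend the measure $\nu$ by placing $\rho$ on $\{\partial\}\times[0,\infty)$. By Claim 1, it suffices to show that $\nu\{D<\Lambda\}=0$. If this fails, Claim 1 supplies $I$ and $\theta$ such that $|E(I,\theta)|>0$ and the set
$$W=\{(x,s):s\in I,\ D(x,s)<\theta\}$$
has $\nu(W)>0$. Also $\nu(W)\le\int_I m<\infty$.

Put $K(x)=p(x)\kappa(x)\max_{s\in I}w(x,s)$ and $K(\partial)=0$. For a large constant $K_0$ we can choose $E\subset E(I,\theta)$ with $0<|E|<\infty$ and $K\le K_0$ on $E$. We can also restrict $W$ to $\{K\le K_0\}$ while keeping $\nu(W)>0$. Let $\beta$ be the time marginal of the restriction of $\nu$ to $W$, and define
$$h_x=\frac{1_E(x)}{|E|}\,\beta-1_W(x,\cdot)\,\nu_x\quad\text{for } x\in X .$$
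For $0\le\varepsilon\le1$, the family $\nu+\varepsilon h$ is a generalized plan, since it only reassigns effort available at the same time. It is a plan when $\nu$ is one, because $\beta\le m\,ds$.

The difference quotients of the integrand in (2.1) are bounded by $\kappa|\varphi_h|$, and
$$\int\kappa|\varphi_h|\,dQ\le\int_XK(x)\,|h_x|(I)\,dx\le2K_0\,\nu(W).$$
Dominated convergence and (2.4) give
$$\lim_{\varepsilon\downarrow0}\frac{\mathbf P[\nu+\varepsilon h]-\mathbf P[\nu]}{\varepsilon}=\frac1{|E|}\int_E\int_I D\,d\beta\,dx-\int_WD\,d\nu>\theta\nu(W)-\theta\nu(W)=0 .$$
This contradicts the maximality of $\nu$ and proves the claim. Part (a) follows with $\lambda=\Lambda$.

**Claim 3.** *Let every $b(x,\cdot)$ be concave. Suppose that a Borel function $\lambda\ge0$ satisfies $D\le\lambda$ Lebesgue-a.e., $D=\lambda$ $\nu$-a.e., and $\rho\{\lambda>0\}=0$. Then $\nu$ maximizes $\mathbf P$ among generalized plans.*

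By Fubini's theorem, $\Lambda\le\lambda$ a.e. For any generalized plan $\mu$, Claim 1 and (2.3) therefore give
$$\int D\,d\mu\le\int_0^\infty\Lambda m\,ds\le\int_0^\infty\lambda m\,ds=\int D\,d\nu,$$
where $0\cdot\infty=0$. Concavity gives $zb'(x,z)\le b(x,z)$, so the last integral is at most 1 by (2.4). We may thus subtract, and obtain
$$\mathbf P[\mu]-\mathbf P[\nu]\le\int b'(x,\varphi_\nu)(\varphi_\mu-\varphi_\nu)\,dQ=\int D\,d\mu-\int D\,d\nu\le0 .$$
This proves the claim and part (b).

**Claim 4.** *If every $b(x,\cdot)$ is concave, some generalized plan maximizes $\mathbf P$.*

Take a maximizing sequence $\nu^k$. For each rational $r>0$, the functions $x\mapsto\nu_x^k([0,r])$ have integrals at most $\int_0^r m$. Apply Theorem 3.1 with the finite measure $e^{-\|x\|}dx$, and diagonalize over $r$. The Cesàro means $\mu^k$ of the resulting subsequence satisfy
$$\mu^k_x([0,r])\to M(x,r)<\infty$$
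for all rational $r>0$ and all $x$ outside a Borel null set. Since $\mathbf P$ is concave, $\mu^k$ is again a maximizing sequence.

Define $\nu_x([0,t])=\inf_{r>t}M(x,r)$, with $\nu_x=0$ on the exceptional set. Outside that set, $\mu^k_x\to\nu_x$ vaguely on $[0,\infty)$. Hence $\nu_x(S)\le\liminf\mu_x^k(S)$ for relatively open $S$. Fatou's lemma gives (2.3) for these sets, and outer regularity of $m\,ds$ extends it to Borel sets.

Since $w(x,\cdot)$ is continuous and $[0,t]$ is compact, $\limsup\varphi_{\mu^k}(x,t)\le\varphi_\nu(x,t)$. The function $b(x,\cdot)$ is continuous, nondecreasing and at most 1, and $Q$ is finite. Fatou's lemma now yields $\mathbf P[\nu]\ge\limsup\mathbf P[\mu^k]$, which proves the claim.

We turn to part (c). Let $\nu$ be given by Claim 4. By Lemma 3.3 there is a Borel null set $S_0$ containing 0 and all sharp points of $\Lambda$. By (2.3), $\nu_x(S_0)=0$ for a.e. $x$. By Claims 1 and 2, for a.e. $x$ we have $D(x,\cdot)\le\Lambda$ everywhere, with equality $\nu_x$-a.e. A sharp point of $D(x,\cdot)$ at which equality holds is a sharp point of $\Lambda$. Consequently, for a.e. $x$,
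$$\nu_x\text{ gives no mass to }0\text{ or to the set of sharp points of } D(x,\cdot). \tag{3.3}$$

**Claim 5.** *Under* (A) *and* (B)*, the restriction of $\nu$ to $\{D>0\}$ is a plan with the same value of $\mathbf P$ as $\nu$.*

Fix an $x$ satisfying (3.3), suppress it in the data, and write $\varphi=\varphi_\nu(x,\cdot)$. Take $f$ right continuous on $J$ and zero off $J$. Put
$$G(t)=f(t)\,b'(\varphi(t)),\qquad H(s)=\int_s^\infty G(t)\,dt,$$
so that $D=pwH$. The set where $D>0$ is an interval $[0,T)$. If $T=0$, then $pf\,b'(\varphi)=0$ a.e. Since $\varphi(0+)=0$ by (3.3), this means that $p=0$, or $J$ is empty, or $b$ vanishes identically. Such an $x$ contributes nothing to $\mathbf P$. We therefore assume $T>0$.

We first observe that
$$\text{every steep point of }-G\text{ is a sharp point of } D. \tag{3.4}$$
Indeed, at such a point $t$ we have $H(s)=H(t)+c(s-t)+e(s)$ with $e(s)/(s-t)^2\to+\infty$. By (iv), the function $w(s)[H(t)+c(s-t)]$ differs from an affine function by $O((s-t)^2)$. On the other hand $w(s)e(s)/(s-t)^2\to+\infty$. As $p>0$, (3.4) follows.

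The derivative $b'$ is continuous, because $b$ is concave and differentiable. Let $\bar z=\inf\{z:b'(z)=0\}\in(0,\infty]$. Since $H>0$ on $(0,T)$, this interval lies in $J$ and $\varphi<\bar z$ on it. By (B), the function $U=-\log b'$ is continuous and increasing on $[0,\bar z)$, with $U'>0$ a.e. Put $u=U\circ\varphi$.

We show that $d\varphi\ll du$ on $(0,T)$. Fix $t_1<T$, and let $O\subset(0,t_1)$ be open, with components $(s_i,s_i')$. The intervals $(\varphi(s_i),\varphi(s_i'-))$ are disjoint. Their union $S$ satisfies
$$|S|=d\varphi(O),\qquad \int_SU'(z)\,dz\le du(O).$$
Since $U'>0$ a.e. on the bounded interval $[0,\varphi(t_1)]$, it follows that $d\varphi(O)\to0$ when $du(O)\to0$. Hence $d\varphi\ll du$, and so $\nu_x\ll du$ because $w>0$.

Let $\sigma$ be the singular part of $\nu_x$ on $(0,T)$. We have just shown that it is absolutely continuous with respect to the singular part of $du$. Now
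$$-\log G=u-\log f .$$
By (A), the singular part of $d(-\log G)$ is at least the singular part of $du$. Theorem 3.2 shows that $\sigma$-almost every $t$ is a steep point of $-\log G$. Since $\log G$ is locally bounded on $(0,T)$, the mean value theorem shows that such a $t$ is also a steep point of $-G$. By (3.4) and (3.3), $\sigma=0$. Thus $\nu_x$ is absolutely continuous on $[0,T)$.

It remains to show, when $T<\infty$, that the effort on $[T,\infty)$ can be deleted without loss. This is clear if $\alpha(T)=1$. Otherwise $T\in J$, so $f$ is bounded away from zero near $T$. Then $H(T)=0$ forces $\varphi\ge\bar z$ and $G=0$ on $(T,\infty)$. Suppose that $\varphi(T-)<\bar z$. Then $\nu_x$ has an atom at $T$, and $G(T-)>0$. So $T$ is a steep point of $-G$, contrary to (3.3) and (3.4). Hence $\varphi(T-)=\bar z$, and effort from time $T$ on does not change $b(\varphi)$. This proves the claim.

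The plan $\psi^*$ furnished by Claim 5 is optimal. Let $\psi$ be another optimal plan. Their average can do no better, so by concavity
$$b\bigl(x,\tfrac12(\varphi_\psi+\varphi_{\psi^*})\bigr)=\tfrac12b(x,\varphi_\psi)+\tfrac12b(x,\varphi_{\psi^*})\qquad Q\text{-a.e.}$$
By (B), $b(x,\cdot)$ is affine on a nondegenerate interval only if $b'(x,\cdot)$ vanishes there. Hence $\varphi_\psi=\varphi_{\psi^*}$ $Q$-a.e. on the set where $b'(x,\varphi_{\psi^*})>0$. This set contains $\{D(\psi^*,x,t)>0\}$, on which $Q$ has a positive density and whose time sections are intervals starting at 0. Differentiating in $t$ gives $\psi=\psi^*$ a.e. on the latter set. ∎

**Remark 3.5.** In the model of Discenza and Stone [5], a survivor passes through several states with different detectability. Our argument applies to a stationary target of this kind.

Given $x$, let the state $\xi_t$ be a Markov chain on $\{0,1,\dots,l\}$ with time-independent generator $(q_{ij}(x))$ and initial law $(a_i(x))$. State 0 is death and is absorbing, and $a_0(x)<1$. Each state $i\ge1$ has a sweep width $w_i(x)>0$ and a death rate $q_{i0}(x)>0$, while $w_0=0$. All these data are Borel in $x$. With exponential detection, put $Y_\nu=\int w_{\xi_s}(x)\,\nu_x(ds)$ and
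$$\mathbf P[\nu]=\int_Xp(x)\,\mathbf E_x[1-e^{-Y_\nu}]\,dx,\qquad D(\nu,x,s)=p(x)\,\mathbf E_x[w_{\xi_s}e^{-Y_\nu}].$$

**Theorem 3.6.** *In the model of Remark* 3.5*, with $p$ and $m$ as in* (i) *and* (v)*, a plan is optimal if and only if it satisfies* (3.1) *and* (3.2) *for some Borel $\lambda\ge0$. An optimal plan exists, and it is unique a.e. on $\{p>0\}\times[0,\infty)$.*

**Proof.** Let $Q$ be the joint law of the position and the path of the chain. Take $b(z)=1-e^{-z}$ and replace $\varphi_\nu$ by $Y_\nu$. Then (2.4) still holds. Almost surely the chain reaches 0 after finitely many jumps, and it has probability zero of jumping at any given time. Hence $Y_\nu$ is a.s. finite and $D$ is continuous in $s$. Also $Y_{\mu^k}\to Y_\nu$ a.s. when $\mu_x^k\to\nu_x$ vaguely, since the jumps a.s. avoid the atoms of $\nu_x$. With $K=p\max_iw_i$, these are the properties used in Claims 1–4 and in (3.3). We obtain the characterization, and a maximizing generalized plan $\nu$ that satisfies (3.3).

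Fix an $x$ for which (3.3) holds and $p(x)>0$. Let $N(s)=\nu_x([0,s])$. Let $Y^-_s$ and $Y^+_s$ be the parts of $Y_\nu$ accumulated on $[0,s]$ and $(s,\infty)$, and put
$$R_j(s)=e^{w_jN(s)}\,\mathbf E_x[e^{-Y_s^-};\,\xi_s=j],\qquad V_j(s)=e^{-w_jN(s)}\,\mathbf E_x[e^{-Y_s^+}\mid\xi_s=j].$$
By the Markov property, $D=p\sum_jw_jR_jV_j$. We have $V_0=1$. Conditioning on the last jump before $s$ and on the first jump after $s$ gives
$$R_j(s)=a_je^{q_{jj}s}+\sum_{i\ne j}\int_0^se^{q_{jj}(s-t)}q_{ij}\,e^{(w_j-w_i)N(t)}R_i(t)\,dt,$$
$$V_i(s)=\sum_{j\ne i}\int_s^\infty e^{q_{ii}(t-s)}q_{ij}\,e^{(w_j-w_i)N(t)}V_j(t)\,dt\qquad(i\ge1).$$
These functions are therefore locally Lipschitz. Differentiating, we find $D'(s)=\Theta(s,N(s))$ a.e., where
$$\Theta(s,z)=p\sum_{i\ne j}(w_j-w_i)\,q_{ij}R_i(s)V_j(s)\,e^{(w_j-w_i)z}.$$

The function $\Theta$ is locally Lipschitz. Every term of $\partial\Theta/\partial z$ is nonnegative, and the term $(i,0)$ is positive when $i\ge1$ and $a_i>0$. By the mean value theorem, every steep point of $N$ is a steep point of $\Theta(\cdot,N(\cdot))$, and hence a sharp point of $D$. Theorem 3.2 and (3.3) now show that $\nu_x$ is absolutely continuous. Deleting the effort on $\{p=0\}$ gives an optimal plan.

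By strict concavity, two optimal plans have the same $Y$ $Q$-a.e. On a path that goes directly from an initial state $i\ge1$ to death at time $t$, we have $Y=w_iN(t)$ for a.e. $t$. Such death times have a positive density on $(0,\infty)$ when $a_i>0$. Thus $N$ is determined for a.e. $x$ with $p(x)>0$. ∎

## 4. Examples

The examples of this section show how far (A) and (B) are necessary. Except in the last one, $w=1$.

For the detection function, a single test problem decides the question.

**Theorem 4.1.** *Let $X=[0,\infty)$, $p(x)=e^{-x}$, $\alpha(x,t)=1-e^{-t}$ and $m=1$. Let $b$ satisfy* (iii) *and be independent of $x$. An optimal plan exists if and only if $b$ satisfies* (B).

**Proof.** Sufficiency follows from Theorem 3.4(c). For necessity we may assume $b\not\equiv0$.

Let $Z(y)$ be the largest maximizer of $b(z)-e^{-y}z$ over $z\ge0$. If $y<y'$, adding the two optimality inequalities shows that every maximizer for $y$ is at most every maximizer for $y'$. Also, limits of maximizers are maximizers. Hence $Z$ is nondecreasing and right continuous, and the maximizer is unique wherever $Z$ is continuous.

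The number $y_0=\inf\{y:Z(y)>0\}$ is finite, since $b'$ is bounded and $b\not\equiv0$. Define $\eta:(0,\infty)\to(y_0,\infty)$ by
$$\int_{y_0}^{\eta(t)}Z(y)\,dy=t .$$
This is an increasing bijection, and it and its inverse are locally Lipschitz. Put $\varphi_0(x,t)=Z(\eta(t)-x)$ for $t>0$, and $\varphi_0=0$ for $t\le0$. For $t>0$ we have $\int_X\varphi_0(x,t)\,dx=t$, and $\varphi_0(x,t)$ maximizes $e^{-x}b(z)-e^{-\eta(t)}z$.

Every plan satisfies $\int_X\varphi_\psi(x,t)\,dx\le t$. Integrating the maximum property in $x$ and then in $t$, we obtain
$$\mathbf P[\psi]\le P_0:=\int b(\varphi_0)\,dQ,$$
with equality only if $\varphi_\psi=\varphi_0$ a.e. The functions
$$\psi_\varepsilon(x,t)=\varepsilon^{-1}[\varphi_0(x,t)-\varphi_0(x,t-\varepsilon)]$$
are plans with $\varphi_{\psi_\varepsilon}(x,t)\ge\varphi_0(x,t-\varepsilon)$. Thus $\mathbf P[\psi_\varepsilon]\ge e^{-\varepsilon}P_0$, and $P_0$ is the supremum of $\mathbf P$.

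Suppose that $\psi$ is optimal. Then $\varphi_\psi=\varphi_0$ a.e. By right continuity there is an $x>0$ such that $Z(\eta(t)-x)=\varphi_\psi(x,t)$ for all $t>0$. So $Z$ is locally absolutely continuous on $(y_0-x,\infty)$, and hence on $\mathbb R$.

Let $\bar z=\sup Z$. Each $z\in(0,\bar z)$ equals $Z(y)$ for some $y$, and then $b'(z)=e^{-y}$. Thus $U=-\log b'$ satisfies $Z(U(z))=z$ on $(0,\bar z)$, and $b'$ is positive and strictly decreasing there. If $\bar z<\infty$, let $y\to\infty$ in the inequality $b(Z(y))\ge b(z)-e^{-y}z$. This shows that $b$ is constant on $[\bar z,\infty)$. Hence $b$ is concave.

Finally, let $S=\{z\in(0,\bar z):b''(z)=0\}$. Since $U'=0$ on $S$, the image $U(S)$ is null. Since $Z$ is locally absolutely continuous, $S=Z(U(S))$ is null as well. This is (B). ∎

In particular, it is not enough that $b$ be regular in the sense of [10, 11], that is, that $b'$ be positive, continuous and strictly decreasing. Such a $b'$ can be a singular function.

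The same problem shows why unbounded plans must be admitted. The inverse cube law of visual search gives $b(z)=\int_0^ze^{-\pi y^2/4}\,dy$, which satisfies (B). Here $Z(y)=2\sqrt{\max(y,0)/\pi}$ and $\eta(t)=(3\sqrt\pi\,t/4)^{2/3}$. The unique optimal plan is
$$\psi^*(x,t)=\frac{\eta'(t)}{\sqrt{\pi(\eta(t)-x)}}\quad\text{for } x<\eta(t),\qquad\psi^*(x,t)=0\quad\text{otherwise}.$$
Its essential supremum over $x$ is infinite at every positive time. It therefore belongs neither to the bounded class of [11] nor to the larger class in Remark 3.3 of that paper.

We next consider lifetimes that differ from place to place by a change of time scale.

**Theorem 4.2.** *Let $b(z)=1-e^{-z}$. Let $F$ be the distribution function of a positive probability density $f$ on $(0,\infty)$, with $\log f$ locally of bounded variation. The problem with $\alpha(x,t)=F(t/\tau(x))$ has an optimal plan for all $X$, $p$, $m$ and Borel $\tau:X\to(0,\infty)$ if and only if $F$ satisfies* (A)*. When* (A) *fails, there is a counterexample with $X=[0,1]$, $\tau(x)=e^x$, $p(x)$ proportional to $e^{-kx}$ for some $k$, and $m$ locally bounded.*

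**Proof.** Condition (A) is invariant under scaling, so sufficiency follows from Theorem 3.4(c). Suppose that (A) fails. Take $f$ right continuous, and write $\bar F=1-F$. We construct a maximizing generalized plan from two positive integers $k$ and $C$. We then choose these integers so that the generalized plan has a singular part.

Define $g_k$ on $[0,1)$ by $g_k(0)=0$ and $g_k(\bar F(t))=t^{-k}$. This function is continuous and increases to infinity. Let $\Gamma_k$ be its greatest convex minorant. Then $\Gamma_k(0)=0$, and $\Gamma_k$ is affine on each component of $\{\Gamma_k<g_k\}$. It is positive on $(0,1)$, because $y\mapsto g_k(y_1)(y-y_1)$ is a minorant of $g_k$ for every $y_1\in(0,1)$. Its left derivative $\Gamma_k'$ is therefore positive. It tends to infinity at 1, because $g_k(y)-Ly$ attains its minimum for every $L$.

Set
$$\gamma=\min(C,\Gamma_k'),\qquad\Phi(t)=\log\frac{C}{\gamma(\bar F(t))},\qquad\Phi(0)=0 .$$
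The function $\Phi$ is finite, nondecreasing, right continuous, and zero near 0. For $s>0$,
$$C\int_s^\infty f(t)e^{-\Phi(t)}\,dt=\int_0^{\bar F(s)}\gamma(y)\,dy\le\Gamma_k(\bar F(s))\le s^{-k}. \tag{4.1}$$
If either inequality is strict, then $\gamma$ is constant near $\bar F(s)$. So equality holds throughout (4.1) on the support of $d\Phi$.

On $X=[0,1]$ take $\tau(x)=e^x$ and $p(x)=ae^{-kx}$, where $a$ is the normalizing constant. Let
$$\nu_x([0,t])=\Phi(te^{-x}),\qquad m(t)=\frac{\Phi(t)-\Phi(t/e)}{t},\qquad m(0)=0 .$$
Then $m$ is locally bounded, and
$$\int_0^1\nu_x([0,t])\,dx=\int_{t/e}^t\frac{\Phi(r)}r\,dr=\int_0^tm(s)\,ds .$$
Thus $\nu$ is a generalized plan that uses all the effort. By (4.1),
$$D(\nu,x,s)=ae^{-kx}\int_{se^{-x}}^\infty fe^{-\Phi}\,dt\le\frac{a}{Cs^k},$$
with equality $\nu$-a.e. By Claim 3, $\nu$ maximizes $\mathbf P$.

An optimal plan $\psi$ would also maximize $\mathbf P$ among generalized plans, by Theorem 3.4(a) and (b). Strict concavity and positivity of $f$ would give $\varphi_\psi(x,t)=\Phi(te^{-x})$ a.e. Hence $\Phi$ would be locally absolutely continuous. It remains to choose $k$ and $C$ so that it is not.

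Suppose that $c>0$ and $0<\delta<t$, and that $f\le c$ on $(t-\delta,t)$ and $f\ge c$ on $(t,t+\delta)$. We show that, for all large $k$,
$$\frac{k}{c\,t^{k+1}}\text{ is a subgradient of }\Gamma_k\text{ at }\bar F(t). \tag{4.2}$$
Let $\ell(y)=t^{-k}+kc^{-1}t^{-k-1}(y-\bar F(t))$. It equals $g_k$ at $\bar F(t)$, so we need only show that $\ell\le g_k$. For $|s-t|\le\delta$ we have $\bar F(s)-\bar F(t)\le-c(s-t)$, and hence
$$\ell(\bar F(s))\le t^{-k}-kt^{-k-1}(s-t)\le s^{-k}.$$
For $y\le\bar F(t+\delta)$ we have $\ell(y)\le t^{-k}(1-k\delta/t)\le0$ when $k$ is large. For $y\ge\bar F(t-\delta)$ we have
$$\ell(y)\le t^{-k}\bigl(1+k/(ct)\bigr)\le(t-\delta)^{-k}\le g_k(y)$$
when $k$ is large. This proves (4.2).

Let $\sigma\ne0$ be the positive part of the singular part of $d\log f$.

*Case 1: $\sigma$ has an atom at $t$.* Then $f(t-)<f(t)$. Apply (4.2) to two values of $c$ strictly between these numbers, with the same $k$. Take $C$ larger than both subgradients. Then $\gamma$ jumps at $\bar F(t)$, so $\Phi$ jumps at $t$.

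*Case 2: $\sigma$ has no atoms.* By Theorem 3.2, $\sigma$-almost every $t$ satisfies (4.2) for large $k$, with $c=f(t)$. We may therefore fix $k$ and $C$ so that $\sigma(E)>0$, where $E$ is the Borel set of $t$ for which $k/(f(t)t^{k+1})$ is less than $C$ and is a subgradient of $\Gamma_k$ at $\bar F(t)$.

Suppose that $\Phi$ is locally absolutely continuous. Then $\gamma$ is continuous, so $\gamma(\bar F(t))=k/(f(t)t^{k+1})$ on $E$. Thus the function
$$v(t)=\log\bigl(Cf(t)t^{k+1}/k\bigr)-\Phi(t)$$
vanishes on $E$. The measure $dv$ has the same singular part as $d\log f$, so $v'=+\infty$ $\sigma$-a.e. by Theorem 3.2. A zero of $v$ at which $v'=+\infty$ is an isolated zero, and there are only countably many of these. Hence $\sigma(E)=0$, a contradiction. ∎

For a positive piecewise constant hazard rate, downward steps are thus harmless, while one upward step can destroy existence. Also, every positive locally Lipschitz density satisfies (A), but Hölder continuity of any exponent less than 1 is insufficient. To see this, take $f(t)$ proportional to $e^{c(t)-t}$, where $c$ is a bounded nondecreasing Cantor function with the given exponent.

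Our last example shows that positivity cannot be omitted from (A) when $w$ varies, even for smooth lifetimes. Take $X=[0,1]$, $p=1$, $b(z)=1-e^{-z}$, $w(x,t)=e^{-(x-t)^2}$ and $m=1_{[0,1]}$. Let $\alpha$ be any lifetime function with $\alpha(x,1)=0$. Since $w<1$ a.e., Jensen's inequality gives, for every plan,
$$\mathbf P[\psi]=\int_0^1b(\varphi_\psi(x,1))\,dx\le b\Bigl(\int_0^1\!\!\int_0^1w\psi\,dx\,dt\Bigr)<b(1).$$
The plan equal to $k$ on the $k$ diagonal squares of side $1/k$ has value at least $b(e^{-1/k^2})$. The supremum is therefore $b(1)$, and no plan attains it. This is the thin band described in the introduction. Optimizers concentrated on graphs in this way also occur in the transport problems of Choné, Gozlan and Kramarz [4].

## Acknowledgment

The model and the rule (3.1) are taken from Stone [11], who attributes the formulation of the problem to H. R. Richardson. Claims 2 and 3 adapt the reallocation and concavity arguments customary in search theory [11, 12, 14]. The use of Komlós's theorem in Claim 4 is a standard device in irreversible investment; see [3]. The step $d\varphi\ll du$ in Claim 5 is a form of Zarecki's criterion for absolute continuity of an inverse function. The allocation $\varphi_0$ in Theorem 4.1 is the usual Lagrangian construction of a uniformly optimal search [10]. The convex minorant in Theorem 4.2 is borrowed from isotonic regression [2].
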